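# FINITE LENGTH OF PROX-PENALIZATION AND SPLITTING METHODS FOR CONVEX PROBLEMS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether the prox-penalization algorithms of Attouch, Czarnecki and Peypouquet produce sequences of finite length. Consider a convex program in $\mathbb R^d$ having a Lagrange multiplier, together with its quadratic penalty. Let the steps $\lambda_n$ be bounded and not summable, and let the penalization parameters $\beta_n\uparrow+\infty$ grow by a bounded factor when the time $\tau_n=\lambda_1+\dots+\lambda_n$ doubles. We prove that the Attouch–Czarnecki condition $\sum\lambda_n/\beta_n<+\infty$ implies $\sum\|x_n-x_{n-1}\|<+\infty$ for the diagonal algorithm. No smoothness or Kurdyka–Łojasiewicz inequality is required. When $\tau_n/\beta_n$ is eventually monotone, the condition is also necessary for this to hold for all such programs in the plane. Both results extend to the splitting algorithm with $\lambda_n\beta_n$ constant. With $\beta_n=1/\lambda_n$ they extend to Passty's algorithm for two convex functions, where the condition becomes $\sum\lambda_n^2<+\infty$. For finite-valued objectives, penalties that only have quadratic growth, and regular parameters, the diagonal algorithm has a different threshold, namely $\sum\lambda_n/\sqrt{\tau_n\beta_n}<+\infty$.

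*Key words and phrases.* Prox-penalization; splitting methods; finite length; self-contracted sequences; hierarchical convex minimization.

## INTRODUCTION

Let $\mathcal H=\mathbb R^d$, and let $\Phi,\Psi$ be proper lower-semicontinuous convex functions on $\mathcal H$ with $\min\Psi=0$. To solve

$$\min\{\Phi(x):x\in C\},\qquad C=\operatorname{argmin}\Psi,\tag{1}$$

[4, Attouch, Czarnecki and Peypouquet] study the diagonal algorithm

$$x_n=\operatorname{prox}_{\lambda_n(\Phi+\beta_n\Psi)}x_{n-1}\tag{2}$$

and the splitting algorithm

$$x_n=\operatorname{prox}_{\lambda_n\beta_n\Psi}\operatorname{prox}_{\lambda_n\Phi}x_{n-1}.\tag{3}$$

On the way to convergence they obtain $\sum\|x_n-x_{n-1}\|^2<+\infty$. Our question is whether the square can be dropped, that is, whether the sequence has *finite length*:

$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|<+\infty.\tag{4}$$

Two cases will guide us.

**1. The quadratic penalty.** Take $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$, or $\Psi=\frac12\sum_i(g_i)_+^2$ if $C$ is given by convex inequalities $g_i\le0$. For the first choice, and $C\ne\mathcal H$, the main hypothesis of [4], which originates in [3, Attouch and Czarnecki], reduces to

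$$\sum_{n=1}^\infty\frac{\lambda_n}{\beta_n}<+\infty.\tag{5}$$

**2. The sum of two convex functions.** The method of [16, Passty] minimizes $\Phi+\Theta$ through

$$x_n=\operatorname{prox}_{\lambda_n\Theta}\operatorname{prox}_{\lambda_n\Phi}x_{n-1}.\tag{6}$$

For this algorithm we always put $\beta_n=1/\lambda_n$. Then (5) is Passty's condition $\sum\lambda_n^2<+\infty$.

Finite length is well understood when the function being minimized is fixed. Convex gradient curves and proximal sequences are *self-contracted* in the sense of [13, Daniilidis, Ley and Sabourau]: the distance to any later point is nonincreasing. Bounded self-contracted curves in $\mathbb R^d$ are rectifiable, see [15, Manselli and Pucci] and [11, Daniilidis, David, Durand-Cartagena and Lemenant]. This was applied to proximal-gradient iterations and alternating projections in [5, Böhm and Daniilidis], and relaxed notions appear in [12, Daniilidis, Deville and Durand-Cartagena]. Penalized sequences need not be self-contracted, since they may leave a solution and later return to it.

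Another route goes through the Kurdyka–Łojasiewicz inequality; see [17, Tao] for a recent use with a varying smoothing parameter. General convex functions do not satisfy that inequality [6, Bolte, Daniilidis, Ley and Mazet]. One could also try to follow the path of minimizers of $\Phi+\beta\Psi$, as in [2, Attouch and Cominetti], but that path may itself have infinite length [7, Bolte and Pauwels]. Later work on penalty schemes, such as [10, Czarnecki, Noun and Peypouquet], [1, Attouch, Cabot and Czarnecki] and [8, Boţ, Chenchene, Csetnek and Hulett], addresses convergence of the iterates and rates for the values. We know of no earlier result giving (4) for general convex data with $\beta_n\to+\infty$.

Set $\tau_n=\sum_{k\le n}\lambda_k$. Suppose that $\{\lambda_n\}$ is bounded, $\tau_n\to+\infty$ and $\beta_n\uparrow+\infty$. Our results are of three types. In **A** and **B** we assume that $\beta_n$ grows by a bounded factor when $\tau_n$ doubles and, for algorithm (3), that $\lambda_n\beta_n$ is constant.

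- **A.** In both cases above, if a Lagrange multiplier exists, then (5) implies finite length (Theorems 2.5, 3.1 and 3.2).
- **B.** If (5) fails and $\tau_n/\beta_n$ is eventually monotone, there is a problem of this kind in $\mathbb R^2$ for which every sequence converges and has infinite length (Theorem 4.2).
- **C.** For penalties that only satisfy $\Psi\ge\frac\alpha2\operatorname{dist}(\cdot,C)^2$, the hypotheses of [4] do not imply (4). If $\Phi$ is finite-valued and $\beta_n$ obeys the growth condition of [4], then (2) has finite length provided

$$\sum_{n=1}^\infty\frac{\lambda_n}{\sqrt{\tau_n\beta_n}}<+\infty.\tag{7}$$

  This is sharp for parameters with the regularity required in **B** (Theorems 5.1 and 5.2).

For instance, take $\lambda_n=1$ and $\beta_n=n\log^a(n+1)$ in (2), with $a\geq 0$ and $\Phi$ finite-valued. The threshold is $a>1$ for the quadratic penalty, and $a>2$ for the class of penalties with quadratic growth.

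The reason for the difference is that the quadratic penalty makes $\Phi(x)+\Psi(x)/\varepsilon$ convex in the *pair* $(x,\varepsilon)$. We exploit this by testing each step against a combination of a past iterate and a future one. On the $k$-th block of a geometric partition of time, the main error is then of size $\sqrt{\mu_kb_k}$. Here $b_k$ is the corresponding portion of the series (5), and the $\mu_k$ telescope. The Cauchy–Schwarz inequality makes these errors summable.

Section 1 contains the assumptions and the geometric tool. Sections 2 and 3 prove the results of type **A**, Section 4 the result of type **B**, and Section 5 those of type **C**. Section 6 gives examples.

## 1. PRELIMINARIES

### 1.1. The proximal inequality

We write $\Gamma_0(\mathcal H)$ for the proper lower-semicontinuous convex functions, $\delta_C$ for the indicator function of $C$, and $N_C$ for its normal cone. For $\Phi\in\Gamma_0(\mathcal H)$, the Moreau envelope is

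$$\Phi_\lambda(x)=\min_y\Big\{\Phi(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},$$

and the minimizer is $\operatorname{prox}_{\lambda\Phi}x=x-\lambda\nabla\Phi_\lambda(x)$. The gradient $\nabla\Phi_\lambda$ is $1/\lambda$-Lipschitz, and $\|\nabla\Phi_\lambda(x)\|\le\|v\|$ for all $v\in\partial\Phi(x)$. Moreover $\frac{\partial}{\partial\lambda}\Phi_\lambda=-\frac12\|\nabla\Phi_\lambda\|^2$, and $\Phi_\lambda\uparrow\Phi$ as $\lambda\downarrow0$.

Let $h\in\Gamma_0(\mathcal H)$, let $f$ be convex with $1/\lambda$-Lipschitz gradient, and put $x^+=\operatorname{prox}_{\lambda h}(x-\lambda\nabla f(x))$. It is classical (see [5, Lemma 3.5]) that

$$\|x^+-z\|^2-\|x-z\|^2\le2\lambda\big[(f+h)(z)-(f+h)(x^+)\big]\qquad\text{for all }z.$$

Given a sequence $\{x_n\}$, set

$$\ell_n=\|x_n-x_{n-1}\|,\qquad D_n(z)=\|x_n-z\|^2-\|x_{n-1}-z\|^2.$$

The function $D_n$ is affine and $2\ell_n$-Lipschitz. Each of our algorithms satisfies

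$$D_n(z)\le2\lambda_n[F_n(z)-E_n]\quad\text{for all }z,\qquad\text{where }E_n=F_n(x_n)\in\mathbb R.\tag{8}$$

Up to an additive constant, $F_n$ is $\Phi+\beta_n\Psi$ for (2), $\Phi_{\lambda_n}+\beta_n\Psi$ for (3), and $\Phi_{\lambda_n}+\Theta$ for (6).

The next lemma is the basic estimate of [4], in the form we need.

**Lemma 1.1.** *Let (8) hold with $\sum\lambda_n=+\infty$. Suppose that $F_n\ge-M\varepsilon_n$ and $F_n(u)\le M\varepsilon_n$, where $u\in\mathcal H$, $M\ge 0$, $\varepsilon_n>0$ and $\sum\lambda_n\varepsilon_n<+\infty$. Then $\lim\|x_n-u\|$ exists and $\sum\lambda_n(E_n+M\varepsilon_n)<+\infty$. If the $F_n$ are lower-semicontinuous and nondecreasing in $n$, some cluster point $\bar x$ of $\{x_n\}$ satisfies $\sup_nF_n(\bar x)\le0$.*

*Proof.* Taking $z=u$ gives $D_n(u)+2\lambda_n(E_n+M\varepsilon_n)\le4M\lambda_n\varepsilon_n$, and the first two assertions follow. In particular $\liminf E_n\le0$. Let $\bar x$ be the limit of a subsequence along which $\limsup E_n\le0$. Since $F_j(x_n)\le E_n$ for $n\ge j$, we get $F_j(\bar x)\le0$. ∎

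### 1.2. Standing assumptions

We denote by $\mathcal S$ the solution set of (1). Throughout the paper the parameters satisfy

**(P)** $\{\lambda_n\}$ is positive and bounded, $\tau_n\to+\infty$, and $\{\beta_n\}$ is positive, nondecreasing and unbounded.

The following conditions are invoked when needed.

**(D)** There is $K\ge1$ such that $\beta_m\le K\beta_n$ whenever $\tau_m\le2\tau_n$.

**(Q)** $\Psi=\frac12g^2$ with $g:\mathcal H\to[0,+\infty)$ convex, and there are $u\in C$, $p\in-\partial\Phi(u)$ and $\nu\ge0$ such that $\langle p,x-u\rangle\le\nu g(x)$ for all $x$.

**(G)** There is $K_0\ge0$ such that $\beta_{n+1}\le(1+K_0\lambda_n)\beta_n$ for all large $n$.

We comment on each in turn.

(D): This holds for $\lambda_n=n^{-a}$ and $\beta_n=n^b$ with $0\le a<1$ and $b>0$. It also allows $\beta_n$ to stay constant over long stages and then jump by a bounded factor.

(Q): The second half asks for a Lagrange multiplier, and it implies $u\in\mathcal S$. For $g=\operatorname{dist}(\cdot,C)$ it follows from $0\in\partial\Phi(u)+N_C(u)$. For $g=(\sum_i(g_i)_+^2)^{1/2}$, with finite convex $g_i$, it holds at any Karush–Kuhn–Tucker point, with $\nu$ the norm of the vector of multipliers.

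(G): This is the growth condition of [4]. We use it only in Theorem 5.1.

Condition (D) enters through the following partition of the indices.

**Lemma 1.2.** *Assume (D) and let $\Lambda\ge4$. There are $\rho$ and indices $n_0<n_1<\cdots$, with $n_0$ as large as desired, such that $T_k=\tau_{n_k}$ satisfies*

$$T_k\ge\Lambda T_{k-1}\qquad\text{and}\qquad\Lambda\le\beta_{n_k}/\beta_{n_{k-1}}\le\rho\qquad(k\ge1).$$

*Proof.* Choose $n_0$ with $\tau_{n_0}\ge\sup_n\lambda_n$, so that $\beta_{n+1}\le K\beta_n$ for $n\ge n_0$. Fix such an $n$. The first $m$ with $\tau_m\ge2\tau_n$ satisfies $\beta_m\le K^2\beta_n$. By iteration, the first $m'$ with $\tau_{m'}\ge\Lambda\tau_n$ satisfies $\beta_{m'}\le K^{2\lceil\log_2\Lambda\rceil}\beta_n$. The first $m''$ with $\beta_{m''}\ge\Lambda\beta_n$ satisfies $\beta_{m''}\le K\Lambda\beta_n$. For $n=n_{k-1}$, take $n_k=\max\{m',m''\}$. ∎

We call $B_k=\{n_{k-1}+1,\dots,n_k\}$ the $k$-th *block*, with $n_{-1}=0$. Note that $T_k/2\le\sum_{n\in B_k}\lambda_n\le T_k$.

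### 1.3. A tool for proving finite length

A sequence $\{X_n\}$ is self-contracted if $\|X_n-X_m\|\le\|X_{n-1}-X_m\|$ whenever $n\le m$. By [11, Theorem 3.3], there is $c\ge1$, depending only on $d$, such that the length of every self-contracted sequence in $\mathbb R^{d+1}$ is at most $c$ times its diameter. We keep this meaning of $c$ throughout.

**Lemma 1.3.** *Let $x_0,\dots,x_N\in\mathcal H$ and $h_1,\dots,h_N\ge0$ satisfy*

$$D_n(x_m)\le h_n(h_n+\dots+h_m)\qquad\text{for }1\le n\le m\le N.$$

*Then $\sum_{n=1}^N\ell_n\le c\big(\operatorname{diam}\{x_0,\dots,x_N\}+\sum_{n=1}^Nh_n\big)$.*

*Proof.* Put $X_n=(x_n,h_1+\dots+h_n)$. For $n\le m$,

$$\|X_{n-1}-X_m\|^2-\|X_n-X_m\|^2=h_n(h_n+2h_{n+1}+\dots+2h_m)-D_n(x_m)\ge0.$$

Thus $\{X_n\}$ is self-contracted, and the quoted theorem applies. ∎

## 2. PROX-PENALIZATION ALGORITHM

We work in a setting that also covers the splitting methods. Put $\varepsilon_n=1/\beta_n$. Let $F:\mathcal H\times(0,+\infty)\to\mathbb R\cup\{+\infty\}$ be jointly convex, and suppose that for some $u\in\mathcal H$ and $M\ge0$,

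$$F(x,\varepsilon)\ge-M\varepsilon\quad\text{and}\quad F(u,\varepsilon)\le M\varepsilon\qquad\text{for all }x,\varepsilon.\tag{9}$$

Up to Theorem 2.4, we assume (D) and (5), and $\{x_n\}$ is any sequence satisfying (8) with $F_n=F(\cdot,\varepsilon_n)$. Define

$$\kappa_n=\min_{1\le i\le n}\frac{E_i}{\varepsilon_i},\qquad W_n=E_n-\kappa_n\varepsilon_n.$$

The sequence $\{\kappa_n\}$ is nonincreasing and bounded below by $-M$. Hence $0\le W_n\le E_n+M\varepsilon_n$. By Lemma 1.1, $\{x_n\}$ has finite diameter $R$, and $\sum\lambda_nW_n<+\infty$.

Fix $\gamma=1/(1008c)$ and apply Lemma 1.2 with $\Lambda=\gamma^{-2}$. For $k\ge0$ set

$$a_k=\sum_{n\in B_k}\lambda_nW_n,\qquad b_k=\sum_{n\in B_k}\lambda_n\varepsilon_n,$$

$$r_k=\operatorname{diam}\{x_n:n_{k-1}\le n\le n_k\},\qquad s_k=r_k+\sqrt{a_k}.$$

The sequence $\{s_k\}$ is bounded. We select two kinds of reference iterates.

- For $k\ge1$, choose $m_k\in B_k$ with $W_{m_k}\le2a_k/T_k$, and write $P_k=x_{m_k}$.
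- For $k\ge2$, choose $i_k\le n_{k-2}$ with $E_{i_k}=\kappa_{n_{k-2}}\varepsilon_{i_k}$.

For $k\ge2$ let $\mu_k=\kappa_{n_{k-2}}-\kappa_{n_k}\ge0$. Both $\sum\mu_k$ and $\sum b_k$ converge, so

$$\sum_k\sqrt{\mu_kb_k}<+\infty.\tag{10}$$

Finally, put $\gamma_j=\gamma^{\max\{1,|j|-1\}}$ for $j\in\mathbb Z$, so that $\sum_{j\in\mathbb Z}\gamma_j\le7\gamma$, and define

$$e_k=\sqrt{\mu_kb_k}+\sum_{j\ge0}\gamma_{k-j}s_j\qquad(k\ge2).$$

This quantity controls both kinds of reference iterates. For the future ones,

$$T_kW_{m_l}\le2\gamma^{2(l-k)}a_l\le2e_k^2\qquad(l>k).\tag{11}$$

For the past ones,

$$\frac{\varepsilon_n}{\varepsilon_{i_k}}\le\frac14\quad\text{and}\quad\frac{\varepsilon_n}{\varepsilon_{i_k}}\|x_m-x_{i_k}\|^2\le e_k^2\qquad(n\in B_k,\ n_{k-1}\le m\le n_k).\tag{12}$$

Indeed, let $i_k\in B_h$, where $h\le k-2$. Then $\varepsilon_n/\varepsilon_{i_k}\le\gamma^{2(k-1-h)}$ and $\|x_m-x_{i_k}\|\le r_h+\dots+r_k$. It remains to note that $\gamma^{k-1-h}\le\gamma_{k-j}$ for $h\le j\le k$.

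### 2.1. Summability of the diameters of the blocks

**Lemma 2.1.** *Let $l>k\ge2$ and $n_{k-1}\le n'\le n''\le n_k$. Then*

$$\|x_{n''}-P_l\|^2+2\sum_{n=n'+1}^{n''}\lambda_nW_n\le\|x_{n'}-P_l\|^2+10e_k^2.$$

*Proof.* We may assume $n'<n''$. Write $i=i_k$. The function $\tilde F(x,\varepsilon)=F(x,\varepsilon)-\kappa_{n_{k-2}}\varepsilon$ is jointly convex, and

$$\tilde F(x_i,\varepsilon_i)=0,\qquad\tilde F(P_l,\varepsilon_{m_l})\le W_{m_l},\qquad\tilde F(x_n,\varepsilon_n)\ge W_n-\mu_k\varepsilon_n\quad(n\in B_k).$$

For $n\in B_k$ define $\theta_n$ by $\varepsilon_n=\theta_n\varepsilon_i+(1-\theta_n)\varepsilon_{m_l}$. Then $\theta_n$ is nonincreasing in $n$, and $0\le\theta_n\le\varepsilon_n/\varepsilon_i\le\frac14$. By joint convexity, the point $z=\theta_nx_i+(1-\theta_n)P_l$ satisfies $\tilde F(z,\varepsilon_n)\le(1-\theta_n)W_{m_l}$. Since $D_n$ is affine, (8) gives

$$\theta_nD_n(x_i)+(1-\theta_n)D_n(P_l)\le2\lambda_n\big[(1-\theta_n)W_{m_l}-W_n+\mu_k\varepsilon_n\big].$$

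Divide by $1-\theta_n$ and set $w_n=\theta_n/(1-\theta_n)\le2\varepsilon_n/\varepsilon_i$. As $W_n\ge0$,

$$D_n(P_l)+w_nD_n(x_i)+2\lambda_nW_n\le2\lambda_nW_{m_l}+4\mu_k\lambda_n\varepsilon_n.$$

Now sum over $n'<n\le n''$. By (11), the right-hand sides add up to at most $8e_k^2$. Since $\{w_n\}$ is nonnegative and nonincreasing, summation by parts and (12) give

$$\sum_{n=n'+1}^{n''}w_nD_n(x_i)\ge-w_{n'+1}\|x_{n'}-x_i\|^2\ge-2e_k^2.$$

The result follows. ∎

**Lemma 2.2.** *The series $\sum s_k$ and $\sum e_k$ converge.*

*Proof.* For $k\ge3$ put $h_k=4(e_{k-1}+e_k)$. Apply Lemma 2.1 in the blocks $k-1$ and $k$. For $l>k$ and $n_{k-1}\le n\le n_k$ we obtain

$$\|x_n-P_l\|^2+2\sum_{j=n_{k-1}+1}^n\lambda_jW_j\le\|P_{k-1}-P_l\|^2+h_k^2.\tag{13}$$

Taking $n=m_k$ gives $\|P_k-P_l\|^2\le\|P_{k-1}-P_l\|^2+h_k^2$, which is also trivially true for $l=k$. Hence Lemma 1.3 applies to $P_2,\dots,P_{N+1}$, and

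$$\sum_{k=3}^{N+1}\|P_k-P_{k-1}\|\le c\Big(R+\sum_{k=3}^{N+1}h_k\Big).$$

Taking $l=k+1$ in (13) shows that $r_k/2$ and $\sqrt{a_k}$ are both at most $\|P_{k-1}-P_{k+1}\|+h_k$. Consequently

$$\sum_{k=3}^Ns_k\le6cR+9c\sum_{k=3}^{N+1}h_k\le6cR+72c\sum_{k=2}^{N+1}e_k.$$

On the other hand, the definition of $e_k$ yields

$$\sum_{k=2}^{N+1}e_k\le\sum_{k\ge2}\sqrt{\mu_kb_k}+7\gamma\sum_{j=0}^Ns_j+\Big(\sup_js_j\Big)\sum_{j\ge0}(j+1)\gamma_j.$$

The first term is finite by (10), and the last is finite and independent of $N$. Since $72c\cdot7\gamma=\frac12$, these two inequalities bound the partial sums of both series. ∎

### 2.2. Length within a block

We now compare the length of a block with the summable quantity

$$\Delta_k=e_k+r_k+r_{k+1}+r_{k+2}.$$

Moving a point toward a future iterate lowers its parameter $\varepsilon$, and moving it toward a past iterate raises it. The next proof uses both motions.

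**Lemma 2.3.** *Let $k\ge2$, and let $n\le m$ belong to $B_k$. Then*

$$D_n(x_m)\le8\Delta_k\Big(\ell_n+\frac{2\Delta_k\lambda_n}{T_k}\Big)\frac{\varepsilon_n-\varepsilon_m}{\varepsilon_{n_k}}.$$

*Proof.* Write $\Delta=\Delta_k$, $T=T_k$, $i=i_k$, $\bar\varepsilon=\varepsilon_{n_k}$, $P=P_{k+2}$ and $\varepsilon'=\varepsilon_{m_{k+2}}\le\bar\varepsilon/4$. This time let $\tilde F(x,\varepsilon)=F(x,\varepsilon)-\kappa_{n_k}\varepsilon$. By the definitions and (11),

$$V:=\tilde F(x_n,\varepsilon_n)\ge0,\qquad\tilde F(P,\varepsilon')\le\frac{2\Delta^2}T,\qquad\tilde F(x_i,\varepsilon_i)=\mu_k\varepsilon_i.$$

Set $t_j=(\varepsilon_n-\varepsilon_j)/\bar\varepsilon$. We claim that for $n\le j\le m$ there is a point $y_j$ with

$$\|y_j-x_j\|\le2\Delta t_j\qquad\text{and}\qquad\tilde F(y_j,\varepsilon_j)\le V+\frac{4\Delta^2}Tt_j.\tag{14}$$

Start with $y_n=x_n$. Given $y_{j-1}$, define $\theta\in[0,1]$ by $\varepsilon_j=(1-\theta)\varepsilon_{j-1}+\theta\varepsilon'$, and let $y=(1-\theta)y_{j-1}+\theta P$. We have $\theta\le2(t_j-t_{j-1})$ and $\|P-x_{j-1}\|\le\Delta$. Using convexity and $V\ge0$, we get

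$$\|y-x_{j-1}\|\le2\Delta t_j,\qquad\tilde F(y,\varepsilon_j)\le V+\frac{4\Delta^2}Tt_j.$$

If $E_j\le F_j(y)$, take $y_j=x_j$. Otherwise (8) gives $\|x_j-y\|\le\|x_{j-1}-y\|$, and we take $y_j=y$. This proves (14).

Next define $\theta\in[0,1]$ by $\varepsilon_n=(1-\theta)\varepsilon_m+\theta\varepsilon_i$, and let $z=(1-\theta)y_m+\theta x_i$. Then $\theta\le2t_m\bar\varepsilon/\varepsilon_i$. By (12) and the inequality $b_k\ge\bar\varepsilon T/2$,

$$\theta\|x_i-x_m\|\le2\Delta t_m,\qquad\theta\mu_k\varepsilon_i\le\frac{4\mu_kb_k}Tt_m\le\frac{4\Delta^2}Tt_m.$$

Together with (14), this yields

$$\|z-x_m\|\le4\Delta t_m,\qquad F_n(z)-E_n=\tilde F(z,\varepsilon_n)-V\le\frac{8\Delta^2}Tt_m.$$

Finally $D_n(x_m)\le D_n(z)+2\ell_n\|z-x_m\|$, and (8) gives the stated bound. ∎

**Theorem 2.4.** *Assume (D) and (5). Let $F$ be jointly convex and satisfy (9). Then every sequence satisfying (8) with $F_n=F(\cdot,1/\beta_n)$ has finite length.*

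*Proof.* Fix $k\ge2$ and let $L_k=\sum_{n\in B_k}\ell_n$. For $n\in B_k$ put

$$h_n=\frac1{2c}\Big(\ell_n+\frac{2\Delta_k\lambda_n}{T_k}\Big)+16c\,\Delta_k\frac{\varepsilon_{n-1}-\varepsilon_n}{\varepsilon_{n_k}}.$$

Keep only the first term of $h_n$ and the second terms of $h_{n+1},\dots,h_m$. Lemma 2.3 then shows that $D_n(x_m)\le h_n(h_{n+1}+\dots+h_m)$ for $n\le m$ in $B_k$. Since $\varepsilon_{n_{k-1}}\le\rho\,\varepsilon_{n_k}$, Lemma 1.3 gives

$$L_k\le cr_k+\tfrac12L_k+\Delta_k+16c^2\rho\,\Delta_k.$$

Thus $L_k\le2(c+1+16c^2\rho)\Delta_k$, which is summable by Lemma 2.2. ∎

### 2.3. Finite length for quadratic penalties

**Theorem 2.5** (Type **A**). *Assume (Q), (D) and $\sum\lambda_n/\beta_n<+\infty$. Then every sequence generated by (2) has finite length and converges to a point of $\mathcal S$.*

*Proof.* Take

$$F(x,\varepsilon)=\Phi(x)-\Phi(u)+\frac{g(x)^2}{2\varepsilon}.$$

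The function $(s,\varepsilon)\mapsto s^2/\varepsilon$ is convex, and it is nondecreasing in $s\ge0$. Hence $F$ is jointly convex. Moreover $F(u,\varepsilon)=0$, and (Q) gives

$$F(x,\varepsilon)\ge-\nu g(x)+\frac{g(x)^2}{2\varepsilon}\ge-\frac{\nu^2}2\varepsilon.$$

Theorem 2.4 gives finite length. Since $\sup_nF_n=\Phi+\delta_C-\Phi(u)$, the limit belongs to $\mathcal S$ by Lemma 1.1. ∎

## 3. SPLITTING PROX-PENALIZATION ALGORITHM

The function $(x,\lambda)\mapsto\Phi_\lambda(x)$ is jointly convex, being the infimum over $y$ of a convex function of $(x,y,\lambda)$. Also, if $-p\in\partial\Phi(u)$, taking envelopes in the subgradient inequality gives

$$\Phi_\lambda(x)\ge\Phi(u)-\langle p,x-u\rangle-\frac\lambda2\|p\|^2.\tag{15}$$

**Theorem 3.1** (Type **A**). *Assume (Q) and (D). Suppose that $\lambda_n\beta_n=\omega$ is constant and $\sum\lambda_n^2<+\infty$. Then every sequence generated by (3) has finite length and converges to a point of $\mathcal S$.*

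*Proof.* Condition (5) holds, and (8) is satisfied with the jointly convex function

$$F(x,\varepsilon)=\Phi_{\omega\varepsilon}(x)-\Phi(u)+\frac{g(x)^2}{2\varepsilon}.$$

We have $F(u,\varepsilon)\le0$. By (15) and (Q), $F(x,\varepsilon)\ge-\frac12(\omega\|p\|^2+\nu^2)\varepsilon$. We conclude as in Theorem 2.5. ∎

**Theorem 3.2** (Type **A**). *Let $\Phi,\Theta\in\Gamma_0(\mathcal H)$, with $0\in\partial\Phi(u)+\partial\Theta(u)$ for some $u$. Suppose that (P) and (D) hold for $\beta_n=1/\lambda_n$, and that $\sum\lambda_n^2<+\infty$. Then every sequence generated by (6) has finite length and converges to a minimizer of $\Phi+\Theta$.*

*Proof.* Choose $p\in\partial\Theta(u)$ with $-p\in\partial\Phi(u)$, and set

$$F(x,\varepsilon)=\Phi_\varepsilon(x)+\Theta(x)-\Phi(u)-\Theta(u).$$

Then $F(u,\varepsilon)\le0$, and $F(x,\varepsilon)\ge-\varepsilon\|p\|^2/2$ by (15). Apply Theorem 2.4 and Lemma 1.1. ∎

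These statements concern the complete steps $x_n$ only. For $\Phi(x)=-x$ and $\Theta(x)=x$ on $\mathbb R$, each half-step has length $\lambda_n$.

## 4. NECESSITY OF THE SUMMABILITY CONDITION

In this section $\mathcal H=\mathbb R^2$, and we write $x=(\xi,\eta)$. Given blocks as in Lemma 1.2, let

$$I_k=\{n\le n_k:\tau_n\ge T_k/2\}\subset B_k\qquad(k\ge1).$$

Then $\sum_{n\in I_k}\lambda_n\ge T_k/2$, and $\beta_{n_k}/K\le\beta_n\le\beta_{n_k}$ for $n\in I_k$.

Given positive nonincreasing sequences $\{Y_k\}_{k\ge1}$ and $\{r_k\}_{k\ge1}$, consider the affine functions

$$\varphi_j(\xi,\eta)=\eta-2Y_j+(-1)^j\frac{Y_j}{r_j}\,\xi.$$

At a point where $(-1)^k\xi\ge-r_k$, they satisfy

$$\eta>3Y_k\ \Rightarrow\ \varphi_k>0,\qquad\eta<Y_{k-1}\ \Rightarrow\ \varphi_j<0\ \text{ for all }j<k\text{ with }k-j\text{ odd}.\tag{16}$$

We use them to push $\xi_n$ in alternating directions.

**Lemma 4.1.** *Suppose $\sum r_k=+\infty$. Assume that for every large $k$, either $(-1)^k\xi_n<-r_k$ for some $n\in I_k$, or $\sum_{n\in I_k}|\xi_n-\xi_{n-1}|\ge r_k/16$. Then $\{x_n\}$ has infinite length.*

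*Proof.* If the first alternative holds for both $k$ and $k+1$, then $\xi_n$ varies by at least $r_k+r_{k+1}$ over $B_k\cup B_{k+1}$. So in every case the length over these two blocks is at least $r_{k+1}/16$. Sum over $k$. ∎

**Theorem 4.2** (Type **B**). *Assume (D). Suppose that $\tau_n/\beta_n$ is eventually monotone and $\sum\lambda_n/\beta_n=+\infty$. Let $C=\mathbb R\times\{0\}$ and $\Psi=\frac12\eta^2$. Consider one of the following algorithms:*

- *i) algorithm (2);*
- *ii) algorithm (3), with $\lambda_n\beta_n=\omega$ constant;*
- *iii) algorithm (6), with $\Theta=\delta_C$ and $\beta_n=1/\lambda_n$.*

*Then there is a Lipschitz convex function $\Phi$ on $\mathbb R^2$ such that (Q) holds, $\mathcal S=\{0\}$, and every sequence generated by the algorithm converges to $0$ and has infinite length.*

*Proof.* Put $\omega=0$ in cases i) and iii), and let $K'=(1+\omega)(K+1)$. Apply Lemma 1.2 with $\Lambda>10KK'$, taking $n_0$ so large that $\tau_n/\beta_n$ is monotone for $n\ge n_0$.

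*The function.* Since $\sum_{n\in B_k}\lambda_n/\beta_n\le\rho T_k/\beta_{n_k}$, the numbers

$$b_k=\min\{T_k/\beta_{n_k},\,T_1/\beta_{n_1}\}$$

are nonincreasing and not summable. Let $S_k=b_1+\dots+b_k$. By the Abel–Dini theorem, $\sum b_k/S_k=+\infty$ and $\sum b_k/S_k^2<+\infty$. Define

$$Y_k=\frac1{10\beta_{n_k}},\qquad r_k=\delta\frac{b_k}{S_k},\qquad\mu_k=\frac{r_k^2}{T_kY_k}\le10\delta^2\frac{b_k}{S_k^2},$$

with $\delta>0$ so small that $\sum\mu_k\le\frac12$. Then $r_k\downarrow0$ and $\sum r_k=+\infty$. The slopes $\sigma_k=\mu_kY_k/r_k=r_k/T_k$ satisfy $\sum_{j>k}\sigma_j\le\sigma_k/2$. Set

$$\Phi(\xi,\eta)=-\eta+\sum_{j\ge1}\mu_j\,\varphi_j(\xi,\eta)_+.$$

This function is convex and Lipschitz. Since $\Phi\ge-\eta$ and $\Phi(0)=0$, condition (Q) holds with $u=0$ and $p=(0,1)$. Since $r_j\to0$, we have $\Phi(\xi,0)>0$ for $\xi\ne0$, so $\mathcal S=\{0\}$.

Every subgradient of $\Phi$ has the form $(v,-\pi)$, where $\frac12\le\pi\le1$ and $v=\sum_j(-1)^j\sigma_j\chi_j$. Here $\chi_j\in[0,1]$ equals $1$ if $\varphi_j>0$, and $0$ if $\varphi_j<0$. In all three cases,

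$$\xi_n=\xi_{n-1}-\lambda_nv_n,\qquad(v_n,-\pi_n)\in\partial\Phi(\xi_n,\hat\eta_n),$$

where $(\xi_n,\hat\eta_n)$ is the output of the proximal step that involves $\Phi$.

*The second coordinate.* We claim that

$$\tfrac13\le\beta_n\hat\eta_n\le K'\qquad\text{for all large }n.\tag{17}$$

In case iii), $\hat\eta_n=\lambda_n\pi_n$ for $n\ge2$, and (17) is clear. In the other cases $\hat\eta_n=(1+\omega)\eta_n$ and

$$\eta_n=\frac{\eta_{n-1}+\lambda_n\pi_n}{1+\lambda_n\beta_n}.$$

Thus $\eta_n$ is a convex combination of $\eta_{n-1}$ and $\pi_n/\beta_n$, and in particular it is bounded. Let $m$ be the first index with $\tau_m\ge\tau_n/2$. Then $\eta_n$ is a convex combination of $\eta_{m-1}$ and of the numbers $\pi_j/\beta_j\in[1/(2\beta_n),K/\beta_n]$, $m\le j\le n$. The weight of $\eta_{m-1}$ is

$$\prod_{j=m}^n(1+\lambda_j\beta_j)^{-1}\le\frac{2K}{\tau_n\beta_n}=o(1/\beta_n).$$

This proves (17).

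*Infinite length.* For large $k$ and $n\in I_k$, (17) and the choice of $\Lambda$ give $3Y_k<\hat\eta_n<Y_{k-1}$. If $(-1)^k\xi_n\ge-r_k$, then (16) yields

$$(-1)^kv_n\ge\sigma_k-\sum_{j>k}\sigma_j\ge\sigma_k/2.$$

If this happens throughout $I_k$, the first coordinate travels at least $\sigma_kT_k/4=r_k/4$. Hence Lemma 4.1 applies.

*Convergence.* We already know that $\eta_n\to0$. Fix an even $j$, let $n$ be large, and suppose $\xi_n>2r_j$. At $(\xi_n,\hat\eta_n)$ we have $\varphi_j>0$, while $\varphi_i<0$ for every odd $i$ with $2Y_i\ge\hat\eta_n$. As $\hat\eta_n\to0$, it follows that $v_n\ge\sigma_j/2$. Therefore

$$\xi_n\le\max\{2r_j,\ \xi_{n-1}-\lambda_n\sigma_j/2\}\qquad\text{for all large }n,$$

and so $\limsup\xi_n\le2r_j$. Odd values of $j$ give the symmetric lower bound. Thus $\xi_n\to0$. ∎

## 5. PENALTIES WITH QUADRATIC GROWTH

We now drop the convexity of $\sqrt\Psi$ and assume only that

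$$\Psi\ge\frac\alpha2\operatorname{dist}(\cdot,C)^2\qquad\text{for some }\alpha>0.\tag{18}$$

Let $\Phi$ be finite-valued and let $u\in\mathcal S$. Then there is $p\in N_C(u)$ with $-p\in\partial\Phi(u)$. Since $\langle p,x-u\rangle\le\|p\|\operatorname{dist}(x,C)$,

$$-\langle p,x-u\rangle+\beta\Psi(x)\ge-\frac{\|p\|^2}{2\alpha\beta}.\tag{19}$$

In this situation (5) implies all four standing hypotheses $(H_1)$–$(H_4)$ of [4, Section 1.2].

### 5.1. A sufficient condition

**Theorem 5.1** (Type **C**). *Let $\Phi$ be finite-valued and $\mathcal S\ne\emptyset$, and assume (18) and (G). For algorithm (2), put $\varepsilon_n=1/\beta_n$. For algorithm (3), assume that $\{\lambda_n\}$ is nonincreasing and put $\varepsilon_n=\lambda_n+1/\beta_n$. If*

$$\sum_{n=1}^\infty\lambda_n\sqrt{\varepsilon_n/\tau_n}<+\infty,$$

*then $\{x_n\}$ has finite length and converges to a point of $\mathcal S$.*

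*Proof.* The sequence $s_n=\sqrt{\varepsilon_n/\tau_n}$ is nonincreasing, so $\tau_ns_n\le\sum_j\lambda_js_j$. Therefore $\sum\lambda_n\varepsilon_n=\sum\lambda_ns_n(\tau_ns_n)$ is finite. Subtract $\Phi(u)$ from the functions $F_n$ in (8). They are nondecreasing in $n$, and by (15) and (19) they satisfy the hypotheses of Lemma 1.1. So $\{x_n\}$ is bounded and has a cluster point in $\mathcal S$.

Let $L$ bound the subgradients of $\Phi$ at the iterates. For both algorithms,

$$x_{n-1}-x_n=\lambda_n(w_n+\beta_nv_n),\qquad\|w_n\|\le L,\quad v_n\in\partial\Psi(x_n).$$

From $\Psi(x_n)\le\|v_n\|\operatorname{dist}(x_n,C)$ and (18) we get $\|v_n\|^2\ge\alpha\Psi(x_n)/2$. If $\beta_n\|v_n\|\le2L$, it follows that $\beta_n^2\Psi(x_n)\le8L^2/\alpha$. Otherwise,

$$\Psi(x_{n-1})\ge\Psi(x_n)+\lambda_n\|v_n\|(\beta_n\|v_n\|-L)\ge\Big(1+\frac{\alpha\lambda_n\beta_n}4\Big)\Psi(x_n).$$

By (G) and (P), the ratio $(\beta_{n+1}/\beta_n)^2$ is bounded, and it is at most $1+\alpha\lambda_n\beta_n/4$ for large $n$. Hence $U_n=\beta_{n+1}^2\Psi(x_n)$ eventually satisfies $U_n\le\max\{U_{n-1},\text{const}\}$, and so it is bounded.

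Taking $z=x_{n-1}$ in (8) gives $E_n\le F_n(x_{n-1})$. For $n\ge2$ we have

$$(\beta_n-\beta_{n-1})\Psi(x_{n-1})\le U_{n-1}\Big(\frac1{\beta_{n-1}}-\frac1{\beta_n}\Big).$$

For algorithm (3) we also have $(\Phi_{\lambda_n}-\Phi_{\lambda_{n-1}})(x_{n-1})\le L^2(\lambda_{n-1}-\lambda_n)/2$. Thus $E_n+A\varepsilon_n$ is nonincreasing for some constant $A>0$. For $n\le m$, the inequality $F_n(x_m)\le E_m$ and (8) now give

$$D_n(x_m)\le2A\lambda_n(\varepsilon_n-\varepsilon_m).$$

Since $\{s_n\}$ is nonincreasing, Lemma 1.3 applies with $h_n=2A\lambda_ns_n+(\varepsilon_n-\varepsilon_{n+1})/s_n$. These numbers are summable because, with $\tau_0=0$,

$$\sum_n\frac{\varepsilon_n-\varepsilon_{n+1}}{s_n}\le2\sum_n\sqrt{\tau_n}\big(\sqrt{\varepsilon_n}-\sqrt{\varepsilon_{n+1}}\big)\le2\sum_n\sqrt{\varepsilon_n}\big(\sqrt{\tau_n}-\sqrt{\tau_{n-1}}\big)\le2\sum_n\lambda_ns_n.$$

This completes the proof. ∎

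### 5.2. Sharpness

Theorem 4.2 covers the case where (5) fails, so we consider the gap between (5) and (7).

**Theorem 5.2** (Type **C**). *Assume (D). Suppose that $\tau_n/\beta_n$ is eventually monotone, that (5) holds, and that (7) fails. Let $\Phi(\xi,\eta)=-\eta$. There is a finite convex function $\Psi$ on $\mathbb R^2$ satisfying (18) such that $\mathcal S=\{0\}$, and every sequence generated by (2) converges to $0$ and has infinite length.*

*Proof.* Apply Lemma 1.2 with $\Lambda=16K$ and $n_0$ large. Use the notation of Section 4, with

$$Y_k=\frac{2K}{\beta_{n_k}},\qquad r_k=\sqrt{T_kY_k},\qquad t_k=\frac{Y_k}{r_k}=\frac{r_k}{T_k}.$$

The slopes $t_k=\sqrt{Y_k/T_k}$ decrease. We have

$$\frac{T_k}{2\beta_{n_k}}\le\sum_{n\in B_k}\frac{\lambda_n}{\beta_n},\qquad\sum_{n\in B_k}\frac{\lambda_n}{\sqrt{\tau_n\beta_n}}\le2\sqrt{\frac{\rho T_k}{\beta_{n_k}}}.$$

So the monotone sequence $\{r_k\}$ decreases to $0$ and is not summable. With $\mathbb B$ the closed unit disk, define

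$$\Psi=\Psi_0+\tfrac12\operatorname{dist}(\cdot,\mathbb B)^2,\qquad\Psi_0=\sum_{j\ge1}Y_j(\varphi_j)_+.$$

Then $C=C_0\cap\mathbb B$, where $C_0=\{\varphi_j\le0\text{ for all }j\}$. The set $C_0$ lies in $\{\eta\le0\}$ and meets $\{\eta=0\}$ exactly at the origin. Hence $\mathcal S=\{0\}$.

*Quadratic growth.* Suppose $\varphi_j(x)=\delta>0$. If $Y_j\ge\delta/4$, then $\Psi_0(x)\ge\delta^2/4$. Otherwise let $h\le j$ be the first index with $Y_h<\delta/4$. If $j\le h+1$, take $i=j$. If not, take $i\in\{h,h+1\}$ with $(-1)^i\xi\ge0$. Since $t_i\ge t_j$, in both cases

$$\varphi_i(x)\ge\delta-2Y_i\ge\delta/2,\qquad Y_i\ge\rho^{-2}\min\{Y_1,\delta/4\}.$$

Thus $\Psi_0(x)\ge c_0\min\{\delta,\delta^2\}$ for a constant $c_0>0$. A vertical displacement shows that $\operatorname{dist}(x,C_0)\le\sup_j\varphi_j(x)_+$. So $\Psi_0$ dominates a positive multiple of $\operatorname{dist}(\cdot,C_0)^2$ on $2\mathbb B$.

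The radial projection onto $\mathbb B$ maps $C_0$ into $C$, whence

$$\operatorname{dist}(\cdot,C)\le2\operatorname{dist}(\cdot,C_0)+\operatorname{dist}(\cdot,\mathbb B).$$

Outside $2\mathbb B$ we have $\operatorname{dist}(x,C)\le\|x\|\le2\operatorname{dist}(x,\mathbb B)$. This proves (18). By (19) and Lemma 1.1, $x_n\to0$.

*Infinite length.* For large $n$ the iterates lie in the interior of $\mathbb B$, and

$$\eta_n-\eta_{n-1}=\lambda_n(1-f_n),\qquad\xi_{n-1}-\xi_n=\lambda_n\beta_n\sum_j(-1)^jt_jY_j\chi_j.$$

Here $f_n=\beta_n\sum_jY_j\chi_j$, and the $\chi_j$ are as in Section 4, evaluated at $x_n$. For $n\in I_k$ we have $\beta_nY_k\ge2$ and $\beta_n\sum_{j>k}Y_j\le\frac14$.

Let $k$ be large, and suppose $(-1)^k\xi_n\ge-r_k$ throughout $I_k$. By (16), $\eta_n>3Y_k$ forces $f_n\ge2$. Hence $\eta_n\le\max\{3Y_k,\eta_{n-1}-\lambda_n\}$ on $I_k$. Since $|\eta_n|\le1$, it follows that $\eta_n\le3Y_k<Y_{k-1}$ on

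$$J_k=\{n\in I_k:\tau_n\ge3T_k/4\}.$$

On $J_k$, (16) shows that $\chi_j=0$ whenever $j<k$ and $k-j$ is odd. Therefore

$$(-1)^k(\xi_{n-1}-\xi_n)\ge\lambda_nt_k\Big(f_n-\frac12\Big)=t_k\Big(\frac{\lambda_n}2-\eta_n+\eta_{n-1}\Big).$$

The sum over $J_k$ is at least $t_k(T_k/8-2)\ge r_k/16$. Lemma 4.1 concludes the proof. ∎

## 6. EXAMPLES

### 6.1. Prox-projection and barycenters

Let $\lambda_n=n^{-a}$ and $\beta_n=n^a$, with $0<a<1$. Then (D) holds and $\tau_n/\beta_n$ is eventually monotone. By Theorems 3.2 and 4.2, in dimension $d\ge2$ the prox-projection method has finite length on every problem with a multiplier if and only if $a>\frac12$.

The barycentric method of [4, Section 4.2] is algorithm (3) with $\Phi(x^1,x^2)=f_1(x^1)+f_2(x^2)$ and $g(x^1,x^2)=\|x^1-x^2\|$. If $\partial f_1+\partial f_2$ has a zero and $\frac12<a<1$, it has finite length by Theorem 3.1.

### 6.2. Harmonic steps

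The parameters $\lambda_n=1/n$ and $\beta_n=n^b$, used in [4] with $b=1$ and $b=2$, do not satisfy (D). They do satisfy the conditions of Theorem 5.1 for every $b>0$. Hence both (2) and (3) have finite length when $\Phi$ is finite-valued, $\mathcal S\ne\emptyset$ and (18) holds. We make no claim for extended-valued $\Phi$ with these parameters.

### 6.3. Other penalties and explicit steps

Let $g$ and the multiplier be as in (Q), but take $\Psi=g^q/q$ with $q>1$. The function $\Phi-\Phi(u)+g^q/(q\varepsilon^{q-1})$ is jointly convex, and it satisfies (9) by Young's inequality. Apply Theorem 2.4 with $\beta_n^{1/(q-1)}$ in place of $\beta_n$. Under (D), algorithm (2) then has finite length as soon as $\sum\lambda_n\beta_n^{-1/(q-1)}<+\infty$.

For the exponential penalty, see [9, Cominetti and Courdurier], take

$$F(x,\varepsilon)=\Phi(x)-\Phi(u)+\varepsilon\sum_i\exp(g_i(x)/\varepsilon).$$

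This function is jointly convex, and it satisfies (9) when $u$ is a Karush–Kuhn–Tucker point. So (D) and (5) give finite length for the corresponding diagonal proximal sequence.

Finally, suppose that (Q) holds, $\nabla\Psi$ is $L$-Lipschitz and $L\lambda_n\beta_n\le1$. The scheme

$$x_n=\operatorname{prox}_{\lambda_n\Phi}\big(x_{n-1}-\lambda_n\beta_n\nabla\Psi(x_{n-1})\big)$$

satisfies (8) with the same functions $F_n$ as (2). Theorem 2.5 therefore holds for it as well.

## REFERENCES

[1] Attouch H., Cabot A. and Czarnecki M.-O., Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, *Trans. Amer. Math. Soc.*, **370** (2018), 755-790.

[2] Attouch H. and Cominetti R., A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations*, **128** (1996), 519-540.

[3] Attouch H. and Czarnecki M.-O., Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations*, **248** (2010), 1315-1344.

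[4] Attouch H., Czarnecki M.-O. and Peypouquet J., Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.*, **21** (2011), 149-173.

[5] Böhm A. and Daniilidis A., Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

[6] Bolte J., Daniilidis A., Ley O. and Mazet L., Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, **362** (2010), 3319-3363.

[7] Bolte J. and Pauwels E., Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553-603.

[8] Boţ R.I., Chenchene E., Csetnek E.R. and Hulett D.A., Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

[9] Cominetti R. and Courdurier M., Coupling general penalty schemes for convex programming with the steepest descent method and the proximal point algorithm, *SIAM J. Optim.*, **13** (2002), 745-765.

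[10] Czarnecki M.-O., Noun N. and Peypouquet J., Splitting forward-backward penalty scheme for constrained variational problems, arXiv:1408.0974.

[11] Daniilidis A., David G., Durand-Cartagena E. and Lemenant A., Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), 1211-1239.

[12] Daniilidis A., Deville R. and Durand-Cartagena E., Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.*, **182** (2019), 81-109.

[13] Daniilidis A., Ley O. and Sabourau S., Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, *J. Math. Pures Appl.*, **94** (2010), 183-199.

[14] Longinetti M., Manselli P. and Venturi A., On steepest descent curves for quasi convex families in $\mathbb R^n$, *Math. Nachr.*, **288** (2015), 420-442. (An independent proof, for continuous curves, of the length bound quoted from [11].)

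[15] Manselli P. and Pucci C., Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38** (1991), 211-227.

[16] Passty G., Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72** (1979), 383-390.

[17] Tao M., Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework, arXiv:2609.28306.
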